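# On the Kurdyka–Łojasiewicz Property of Convex Feasibility Problems and Totally Geodesic Submanifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**
This paper asks how much regularity finitely many intersecting closed convex sets in a Hadamard manifold need for the sum of their squared distances to have the Kurdyka–Łojasiewicz (KL) property. The answer depends on totally geodesic submanifolds. No regularity is needed on surfaces, or on analytic manifolds with no proper totally geodesic submanifold of dimension at least two. For analytic three-manifolds this condition is also necessary. For problems with a unique solution, we determine which logarithmic error bounds imply the KL property on every symmetric Hadamard manifold of dimension at least three. The critical exponent is $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the largest dimension of a proper totally geodesic submanifold. The only exception is the complex hyperbolic plane, where holonomy lowers it from $1/3$ to $1/4$.

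**Keywords** Kurdyka–Łojasiewicz inequality · Error bounds · Convex feasibility problem · Hadamard manifolds · Totally geodesic submanifolds

**Mathematics Subject Classification** 90C25 · 49J52 · 53C35 · 53C40

## 1 Introduction

The Kurdyka–Łojasiewicz inequality underlies much of the convergence theory of descent methods. Convexity alone does not imply it: Bolte et al. [4] constructed a convex function on $\mathbb R^2$ for which it fails. They also proved that, for convex functions on Hilbert spaces, it follows from an error bound whose residual function $\omega$ satisfies $\int_0\omega(t)\,dt/t<\infty$; see [4, Theorem 30]. Later, Bolte et al. [5] showed that error bounds with moderate residual functions are equivalent to KL inequalities.

Cruz Neto et al. [7] carried this equivalence to Hadamard manifolds. They applied it to the problem of finding a point in the intersection $C\ne\emptyset$ of closed convex sets $C_1,\dots,C_m$, through the *feasibility function*

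$$f(x)=\frac12\sum_{i=1}^m\alpha_i\operatorname{dist}^2(x,C_i),\qquad \alpha_i>0. \tag{1}$$

They deduced the KL property of $f$ from bounded linear regularity of the sets. However, $f$ is not an arbitrary convex function, and it is natural to ask whether any regularity is needed and, if so, how much.

The aim of this paper is to show that the answer is governed by the largest dimension $\kappa(p)$ of a proper totally geodesic submanifold through the solution $p$. (On manifolds that are not analytic, "totally geodesic" is understood to infinite order at $p$; see Definition 2.1.) We measure regularity by the *logarithmic error bound with exponent* $\beta>0$:

$$d(x,p)\le c\,|\log f(x)|^{-\beta}\quad\text{for some } c>0 \text{ and all } x \text{ near } p\in C. \tag{2}$$

The right-hand side is read as $0$ when $f(x)=0$, so (2) forces $C=\{p\}$. These bounds are not moderate, and they satisfy the integral condition of [4] only for $\beta>1$.

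On the geometric side, Cheeger and Gromoll [6] proved that the relative interior of a closed convex set is totally geodesic. Generic metrics have no proper totally geodesic submanifolds of dimension at least two; see Murphy and Wilhelm [12] and Lytchak and Petrunin [10]. The latter paper, which is the closest to ours in its geometry, also shows that the tangent cones of a convex set are parallel along its geodesics. We need quantitative versions of these facts, for convex sets that are thin but have interior points.

Our main results, for a Hadamard manifold $M$ of dimension $n$, are the following:

- If $\kappa(p)=1$, then every feasibility function vanishing at $p$ has the KL property there, with no assumption on how the sets meet (Theorem 3.1). This covers all surfaces, universal covers of closed manifolds with generic negatively curved metrics, and explicit homogeneous deformations of $\mathbb H^3$;
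- The bound (2) implies the KL property if $\beta>(\kappa(p)-1)/(\kappa(p)+1)$ (Theorem 4.1). If $M$ is analytic, and either $\kappa(p)\ge3$ or $\kappa(p)=2=n-1$, the implication fails at the endpoint, already for two sets (Theorem 5.1);
- In the complex hyperbolic plane $\mathbb{CH}^2$, where $\kappa=2$, the bound (2) implies the KL property exactly when $\beta>1/4$ (Theorems 4.2 and 5.2);
- Consequently, all feasibility functions on an analytic Hadamard three-manifold are KL if and only if it has no totally geodesic surface, and the critical exponent is determined for every symmetric Hadamard manifold of dimension at least three (Corollaries 6.1 and 6.2).

The paper has the following structure. Section 2 fixes notation. Section 3 proves the KL property without regularity. Section 4 treats logarithmic error bounds, and Sect. 5 constructs the counterexamples. Section 6 gives the applications, and Sect. 7 states what remains open.

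## 2 Notation and Basic Concepts

We write $a\lesssim b$ if $a\le cb$ for a constant $c$ independent of the running points and indices, and $a\asymp b$ if $a\lesssim b\lesssim a$.

### 2.1 Hadamard Manifolds

Throughout, $M$ is a smooth Hadamard manifold of dimension $n\ge2$ with curvature tensor $\operatorname{Rm}$. The midpoint of $x$ and $q$ is $\operatorname{mid}(x,q)$, and it is $\frac12$-Lipschitz in each variable. The distance to a closed convex set is convex, and the projection onto it is non-expansive; see [1].

Unless stated otherwise, we fix $p\in M$ and identify $M$ with $T_pM=\mathbb R^n$ through $\exp_p$. The Euclidean product and norm are $x\cdot q$ and $|x|$, and $\pi_V$ is the orthogonal projection onto a subspace $V$. Convex sets containing $p=0$ are star-shaped. We have $|x-q|\le d(x,q)$ and, on bounded sets,

$$d(x,q)\lesssim|x-q|,\qquad \exp_x^{-1}q=q-x+O(|q-x|^2). \tag{3}$$

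Geodesics satisfy $x''=-\Gamma_x(x',x')$, where $\Gamma_0=0$.

**Definition 2.1** A subspace $V\subset T_pM$ is *formally geodesic* if, for each $v\in V$, the map $V\ni y\mapsto\pi_{V^\perp}\Gamma_y(v,v)$ vanishes to infinite order at $0$. We denote by $\kappa(p)$ the largest dimension of a formally geodesic subspace $V\neq T_pM$.

These maps vanish identically exactly when $\exp_pV$ is totally geodesic. Hence $1\le\kappa(p)\le n-1$, and if $M$ is analytic, $\kappa(p)$ is the largest dimension of a proper totally geodesic submanifold through $p$.

### 2.2 The KL Property

Let $u\ge0$ be convex with $u(p)=0$, and let $\partial^0u(x)$ be its subgradient of least norm. As in [7], $u$ has the KL property at $p$ if

$$\varphi'(u(x))\,\|\partial^0u(x)\|\ge1$$

for all $x$ near $p$ with $u(x)>0$. Here $\varphi$ is continuous on some interval $[0,r)$ and $C^1$ on $(0,r)$, with $\varphi(0)=0$ and $\varphi'>0$. The property is automatic at points that are not minimizers.

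It suffices for $u$ to be defined near $p$. Indeed, on a small closed ball $\mathbb B$ it agrees with $\min_{q\in\mathbb B}\{u(q)+Ld(\cdot,q)\}$ for large $L$, and this function is convex on $M$.

For a closed ball $\mathbb B$ centered at $p$, put

$$S_k=\mathbb B\cap[u\le2^{-k}],\qquad e_k=\max_{x\in S_k}\operatorname{dist}(x,S_{k+1}). \tag{4}$$

Projections onto the sets $[u\le t]$ fix $p$, so they map $\mathbb B$ into itself. The next lemma adapts the description of the KL property by distances between sublevel sets given in [4].

**Lemma 2.1** *The following assertions hold:*

(i) *If $x\in\mathbb B$ and $u(x)\ge2^{-k}$, then $e_k\|\partial^0u(x)\|\ge2^{-k-1}$;*

(ii) *$u$ has the KL property at $p$ if and only if $\sum e_k<\infty$ for some $\mathbb B$. In that case $\varphi$ can be taken concave;*

(iii) *If $v\geq0$ is convex and $u\asymp v$ or $u\asymp v^2$ near $p$, then $u$ has the KL property at $p$ if and only if $v$ has it.*

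**Proof** (i) Let $t=2^{-k-1}$, let $q$ be the projection of $x$ onto $[u\le t]$, and take $\tilde x$ on the geodesic from $q$ to $x$ with $u(\tilde x)=2t$. Then $d(\tilde x,q)\le e_k$, and convexity gives

$$\|\partial^0u(x)\|\ge\frac{u(x)-t}{d(x,q)}\ge\frac{t}{d(\tilde x,q)}.$$

(ii) Suppose that the KL inequality holds. By [7, Proposition 4.1], a subgradient curve starting near $p$ has length at most $\varphi(2t)-\varphi(t)$ between the levels $2t$ and $t$. Hence $e_k\le\varphi(2^{-k})-\varphi(2^{-k-1})$ for small $\mathbb B$ and large $k$.

Conversely, if $\sum e_k<\infty$, then $\varphi'(s)=1+\sum_k2^{k+1}e_k(2-2^{k-1}s)_+$ is continuous, non-increasing and integrable on $(0,1)$. The KL inequality follows from (i).

(iii) Suppose that $2^{-j}v\le u\le2^jv$ on $\mathbb B$. Successive projections onto the sublevel sets of $v$ give $e_k(u)\le\sum_{|i-k|\le j}e_i(v)$, and symmetrically. So (ii) applies. Finally, $\partial(v^2)=2v\,\partial v$, so $v$ and $v^2$ have the KL property simultaneously. □

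In particular, we may replace $f$ by

$$F(x)=\max_i\operatorname{dist}(x,C_i),$$

both in the KL property and in (2). In Sects. 3 and 4 we assume $p\in C$, and $S_k,e_k$ are given by (4) with $u=F$ and a small ball $\mathbb B$.

## 3 KL Inequality without Regularity

We start with an alternative that corresponds to the Euclidean relative interior condition for linear regularity; see [2].

**Lemma 3.1** *At least one of the following assertions holds:*

(a) *$\operatorname{dist}(x,C)\lesssim F(x)$ near $p$;*

(b) *After renumbering the sets, there are $\eta\in\mathbb R^n$ and $x^*\in C_1$ such that $\eta\cdot x\le0$ on $C_1$, $\eta\cdot x^*<0$, and $|\eta\cdot x|\lesssim F(x)$ on $M$.*

**Proof** Let $V_i$ be the linear span of $C_i$ and $W=\bigcap V_i$. For each $x$ choose Euclidean nearest points $q_i(x)\in C_i$, and put $\Phi(x)=(\sum|x-q_i(x)|^2)^{1/2}$. For $x\in W\setminus C$ define

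$$\eta_i(x)=\frac{x-q_i(x)}{\Phi(x)}\in V_i,\qquad\sigma(x)=\pi_W\sum_i\eta_i(x).$$

Suppose first that $|\sigma|>c>0$ on $W\setminus C$ near $0$. Given $x\in W$ near $0$, let $\bar x$ minimize $\Phi+c|\cdot-x|$ on $W$. Then $c|\bar x-x|\le\Phi(x)$, so $\bar x$ is near $0$. If $\bar x\notin C$, the function $(\sum|\cdot-q_i(\bar x)|^2)^{1/2}$ majorizes $\Phi$, agrees with it at $\bar x$, and has gradient $\sigma(\bar x)$ along $W$. This contradicts minimality, so $\bar x\in C$. Thus (a) holds on $W$. Since $\Phi$ is Lipschitz and $|x-\pi_Wx|\lesssim\sum|x-\pi_{V_i}x|\lesssim\Phi(x)$, it holds for all $x$ near $0$.

Otherwise, there are $x^j\to0$ in $W\setminus C$ with $\sigma(x^j)\to0$ and $\eta_i(x^j)\to\eta_i\in V_i$, where $\sum|\eta_i|^2=1$. For $x\in C_i$, the geodesic from $q_i(x^j)$ to $x$ lies in $C_i$, so $\eta_i(x^j)\cdot\exp^{-1}_{q_i(x^j)}x\le0$. In the limit, $\eta_i\cdot x\le0$. We may assume $\eta_1\ne0$, and then the inequality is strict at some $x^*\in C_1$.

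Now $\sum\eta_i\in W^\perp=\sum V_i^\perp$. Subtracting an element of $V_i^\perp$ from each $\eta_i$, we obtain $\sum\eta_i=0$ without changing $\eta_i\cdot x$ on $C_i$. Since $\eta_i\cdot x\le|\eta_i|F(x)$ for all $i$ and $x$, assertion (b) holds with $\eta=\eta_1$. □

In case (a), $e_k\lesssim2^{-k}$ and the KL property holds. *In the remaining lemmas and proofs of Sects. 3 and 4 we therefore assume* (b).

We describe the shape of $S_k$ by its widths. Put $E_0=\{0\}$. For $j=1,\dots,n$, choose $v_j\in S_k$ at maximal Euclidean distance $w_j=w_j(k)$ from $E_{j-1}$, and let $E_j=E_j(k)$ be the span of $v_1,\dots,v_j$. Since $S_k$ has interior points, $w_1\ge\dots\ge w_n>0$. In the Gram–Schmidt basis, the matrix of $v_1,\dots,v_j$ is triangular and each row is bounded by its diagonal entry. Therefore

$$\Big|\sum_{i\le j}s_iv_i\Big|\gtrsim w_j|s|\quad(s\in\mathbb R^j),\qquad\text{and hence}\qquad w_j\,|\pi_{E_j}\eta|\lesssim2^{-k}. \tag{5}$$

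Call a sequence *negligible* if it is $O(k^{-Q})$ for every $Q$. By (5), $w_n(k)$ is negligible. The next lemma shows that convexity can force other widths to be negligible too.

**Lemma 3.2** *Suppose that $w_{j+1}(k)$ is negligible and that, along a subsequence, $w_j(k)\ge k^{-Q}$ for some $Q>0$ and $E_j(k)\to V$. Then $V$ is formally geodesic. Consequently, $w_{\kappa(p)+1}(k)$ is negligible.*

**Proof** Fix an integer $D\ge1$. For large $k$ in the subsequence, write $w=k^{-Q}$, $r=w^{D+1}$, $\delta=w_{j+1}(k)$, $E=E_j(k)$ and $\pi=\pi_E$.

We first find a ball in $\pi(S_k)$. For $s\in[0,1]^j$, put $x_0=0$, $x_i=\exp_{x_{i-1}}(s_i\exp_{x_{i-1}}^{-1}v_i)$ and $G(s)=x_j\in S_k$. The $C^2$ norm of $G$ is bounded uniformly in $k$, and its differential at $0$ is $Ls=\sum s_iv_i$. By (5), on the ball of radius $r$ centered at $(r,\dots,r)$, the differential of $L^{-1}\pi G$ differs from the identity by $O(r/w)\le1/2$. By the contraction principle, the image of this ball contains a ball of radius $r/2$. Thus $\pi(S_k)$ contains a ball of $E$ with radius $\asymp wr$ and center $O(r)$. Let $U$ be the concentric ball of half the radius.

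Take $y\in U$, a unit vector $v\in E$, and $h=\delta^{1/3}=o(wr)$. The points $y\pm hv$ lie within $\delta$ of $S_k$. By convexity, their midpoint

$$\operatorname{mid}(y-hv,y+hv)=y+\tfrac12h^2\Gamma_y(v,v)+O(h^3)$$

lies within $O(\delta)$ of $S_k$, and hence of $E$. Therefore $|\pi_{E^\perp}\Gamma_y(v,v)|\lesssim\delta^{1/3}$ on $U$.

Let $P$ be the Taylor polynomial of degree $D$ at $0$ of $E\ni y\mapsto\pi_{E^\perp}\Gamma_y(v,v)$. On $U$ we have $|P|\lesssim\delta^{1/3}+r^{D+1}\lesssim r^{D+1}$. By equivalence of norms on polynomials, its coefficients are

$$O\big(r^{D+1}(wr)^{-D}\big)=O(w).$$

Letting $k\to\infty$ proves the first assertion, since $D$ is arbitrary.

For the second, let $j$ be the largest index, if any, for which $w_j$ is not negligible. Then $j<n$, and the first assertion gives $j\le\kappa(p)$. □

**Lemma 3.3** *Let $D_k$ be the Euclidean diameter of $S_k$. Then $e_k\lesssim D_k-D_{k+1}+w_2(k)$.*

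**Proof** The projections of $S_k$ and $S_{k+1}$ onto the line $E_1(k)$ are nested intervals. The first has length at most $D_k$, and the second has length at least $D_{k+1}-2w_2(k)$. So each point of $S_k$ lies within Euclidean distance $D_k-D_{k+1}+4w_2(k)$ of $S_{k+1}$. □

**Theorem 3.1** *Let $M$ be a Hadamard manifold and suppose that $\kappa(p)=1$. For every finite family of closed convex sets containing $p$, the function* (1) *has the KL property at $p$.*

**Proof** By Lemma 3.2, $w_2(k)$ is negligible. By Lemma 3.3, $\sum e_k<\infty$. Now apply Lemma 2.1. □

The theorem applies at every point of every Hadamard surface. Here is an example in dimension three.

**Example 3.1** Let $0<a\le1/4$, $S=\operatorname{diag}(1+a,1-a)$, and let $\Omega$ be the rotation of $\mathbb R^2$ by $\pi/2$. Give $\mathbb R^2\times\mathbb R$ the metric $|e^{-t(S+\Omega)}dx|^2+dt^2$. It is analytic and left-invariant on a solvable group, and $a=0$ would give $\mathbb H^3$. For $Z=\partial_t$ and left-invariant horizontal fields $X,Y$, Koszul's formula gives

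$$\nabla_XY=\langle SX,Y\rangle Z,\qquad\nabla_XZ=-SX,\qquad\nabla_ZX=\Omega X,\qquad\nabla_ZZ=0.$$

Hence $\operatorname{Rm}(X,Y)Z=0$ and $\operatorname{Rm}(X,Z)Z=-(S^2+S\Omega-\Omega S)X$. The principal sectional curvatures are $-(1-a^2)$ and $-(1+a^2\pm2\sqrt2\,a)$, which are negative and distinct. So this is a Hadamard manifold whose Ricci tensor has simple eigenvalues and a left-invariant eigenframe $X_1,X_2,Z$.

By the Codazzi equation, the normal of a totally geodesic surface would be one of these fields. It cannot be $Z$, because $\nabla_XZ\ne0$. It cannot be $X_i$, because $\nabla_ZX_i\ne0$. Thus $\kappa\equiv1$, and every feasibility function on this manifold is KL.

**Remark 3.1** Differentiating the Codazzi equation along radial geodesics shows that a formally geodesic subspace $V$ is invariant under all the operators $(\nabla_v^i\operatorname{Rm})(\cdot,v)v$ with $v\in V$. By [10, Claim 3.1], for large $l$ a $C^l$-generic metric has no such subspace with $1<\dim V<n$. Hence $\kappa\equiv1$ on the universal cover of a closed manifold with a generic negatively curved metric.

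## 4 KL Inequality under Logarithmic Error Bounds

### 4.1 General Hadamard Manifolds

We need a packing estimate. Its proof uses a monotone integral, in the spirit of the mean width argument of Manselli and Pucci [11]. The exponent is the one in Vitale's comparison of the Hausdorff and $L^1$ distances between convex bodies [13].

**Lemma 4.1** *Let $u_1,\dots,u_L$ lie in a ball of radius $r$ in $\mathbb R^\kappa$. Suppose that $|\xi_k|\le1$, $0<\varepsilon_k\le r$, and*

$$\xi_k\cdot(u_j-u_k)\le-\varepsilon_k+\frac{|u_j-u_k|^2}{4r}\qquad(j>k).$$

*Then $\sum\varepsilon_k^{(\kappa+1)/2}\le c_\kappa r^{(\kappa+1)/2}$.*

**Proof** We may assume that the ball is $B(0,1)$. Put $\rho_k(y)=\min_{j\ge k}|y-u_j|$. For $k<L$, consider the points $y=u_k+s\xi_k+v$ with $1/2\le s\le1$ and $|v|\le\sqrt{\varepsilon_k}/2$. For $j>k$,

$$|y-u_j|^2-|y-u_k|^2\ge\varepsilon_k+\tfrac12|u_j-u_k|^2-2|v||u_j-u_k|\ge\varepsilon_k/2.$$

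Let $a=|\xi_k|+\sqrt{\varepsilon_k}$. Since $|y-u_k|\le a$, we get $\rho_{k+1}(y)-\rho_k(y)\ge\varepsilon_k/(6a)$. These points fill a subset of $B(0,3)$ of volume $\gtrsim a\,\varepsilon_k^{(\kappa-1)/2}$. Thus $\int_{B(0,3)}(\rho_{k+1}-\rho_k)\gtrsim\varepsilon_k^{(\kappa+1)/2}$. Sum over $k<L$, and use $\rho_L\le4$ on $B(0,3)$ and $\varepsilon_L\le1$. □

Choose $x_k\in S_k$ with $\operatorname{dist}(x_k,S_{k+1})=e_k$, and put

$$I_K=\{k:\ K\le k<2K,\ e_k>K^{-2}\}.$$

The omitted indices contribute at most $1/K$ to $\sum_{K\le k<2K}e_k$. So it is enough to prove that $\sum_{k\in I_K}e_k$ is summable over $K=2,4,8,\dots$

**Lemma 4.2** *Let $\kappa=\kappa(p)$. There is $r_0>0$ such that, for large $K$ and every Euclidean ball $U$ of radius $r\le r_0$,*

$$\sum_{k\in I_K,\ x_k\in U}\min\{e_k,r\}^{(\kappa+1)/2}\lesssim r^{(\kappa+1)/2}.$$

**Proof** Apply the subgradient inequality to $\operatorname{dist}(\cdot,S_{k+1})$ at $x_k$ and use (3). We obtain constants $c,A>0$ and vectors $|\xi_k|\le1$ with

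$$\xi_k\cdot(x_j-x_k)\le-2ce_k+A|x_j-x_k|^2\qquad(j>k).$$

Project the points and the vectors onto $E_\kappa(K)$. By Lemma 3.2, this moves the points by a negligible amount. For indices in $I_K$, the inequality therefore persists with $ce_k$ in place of $2ce_k$. Apply Lemma 4.1 with $r\le r_0=1/(4A)$ and $\varepsilon_k=\min\{ce_k,r\}$. □

**Theorem 4.1** *Let $M$ be a Hadamard manifold and $\kappa=\kappa(p)$. If* (2) *holds with $\beta>\frac{\kappa-1}{\kappa+1}$, then $f$ has the KL property at $p$.*

**Proof** By (2), $S_K$ lies in a ball centered at $0$ of radius $r\asymp K^{-\beta}$, and $e_k\le r$ for $k\ge K$. Lemma 4.2 and Hölder's inequality give

$$\sum_{k\in I_K}e_k\lesssim K^{\frac{\kappa-1}{\kappa+1}-\beta},$$

which is summable over dyadic $K$. □

### 4.2 The Complex Hyperbolic Plane

Let $M=\mathbb{CH}^2$, with complex structure $J$ and holomorphic curvature $-4$; see [8]. Then

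$$\operatorname{Rm}(X,Y)Z=\langle X,Z\rangle Y-\langle Y,Z\rangle X+\langle JX,Z\rangle JY-\langle JY,Z\rangle JX+2\langle JX,Y\rangle JZ.$$

Here $\kappa\equiv2$, and the tangent plane $V$ of a totally geodesic surface is complex or totally real. Let $X,Y$ be an orthonormal basis of $V$. In the first case $\operatorname{Rm}(X,Y)=\pm2J$ on $V^\perp$. In the second, $V^\perp=JV$ and $\operatorname{Rm}(X,Y)JY=-JX$. In both cases, $\operatorname{Rm}(X,Y)$ preserves $V$ and generates all rotations of $V^\perp$.

The next lemma shows that if $S_k$ were too wide, parallel transport inside it would carry $C_1$ across its supporting hyperplane. The approximation of parallel transport by successive midpoints is taken from the proof of [10, Key Lemma 2.1].

**Lemma 4.3** *If $M=\mathbb{CH}^2$ and* (2) *holds with $\beta\ge1/4$, then $w_2(k)\lesssim k^{-1/2}$.*

**Proof** Suppose that $s=w_2(k)/4$ satisfies $s\sqrt k\to\infty$ along a subsequence, on which also $E_2(k)\to V$. By (2), $s\to0$. By Lemma 3.2, $V$ is tangent to a totally geodesic surface, and by (5), $\eta\perp V$.

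*Step 1: a loop in $S_k$.* The Euclidean triangle with vertices $0,v_1,v_2$ has inradius at least $s$. The set $S_k$ has radius $O(k^{-1/4})$ and $\Gamma_0=0$, so the geodesic from $v_1$ to $v_2$ differs from its chord by $O(k^{-3/4})=o(s)$. As $S_k$ is star-shaped, it contains points $a_1,a_2,a_3$ within $o(s)$ of the vertices of an equilateral triangle of circumradius $s$ in $E_2(k)$.

The contraction principle gives $b_0,b_1,b_2\in S_k$ with

$$b_1=\operatorname{mid}(b_0,a_1),\qquad b_2=\operatorname{mid}(b_1,a_2),\qquad b_0=\operatorname{mid}(b_2,a_3).$$

Then $b_0=(a_1+2a_2+4a_3)/7+o(s)$, and cyclically. So the $b_i$ lie within $o(s)$ of the vertices of an equilateral triangle of circumradius $s/\sqrt7$ in $E_2(k)$. By the standard expansion of holonomy, parallel transport around the geodesic triangle $b_0b_1b_2$ is

$$H=I+s^2\mathcal A+o(s^2).$$

After passing to a subsequence, $\mathcal A$ is a fixed nonzero multiple of $\operatorname{Rm}(X,Y)$, with $X,Y$ an orthonormal basis of $V$.

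*Step 2: transport by midpoints.* Fix $\tau>0$ such that $e^{\tau\mathcal A}=-I$ on $V^\perp$. Divide each side into $l=\lfloor s\sqrt k\rfloor$ equal parts, and go around the triangle $j=\lfloor\tau/s^2\rfloor$ times. This gives points $p_0=b_0,p_1,\dots,p_L=b_0$, where $L=3jl\to\infty$ and $L=o(k)$. Each side extends forward in $S_k$ to twice its length, so $p_{i+1}=\operatorname{mid}(p_i,c_i)$ for some $c_i\in S_k$.

For small fixed $t>0$, define

$$q_0=\exp_{p_0}(t\exp_{p_0}^{-1}x^*),\qquad q_{i+1}=\operatorname{mid}(q_i,c_i),\qquad u_i=2^i\exp_{p_i}^{-1}q_i.$$

Convexity of the distance gives $\operatorname{dist}(q_i,C_1)\le2^{-k}$ for all $i$. Let $P_i$ be parallel transport from $p_i$ to $p_{i+1}$. By the Jacobi equation, the differential of $\operatorname{mid}(\cdot,c_i)$ at $p_i$ is $\frac12P_i+O(s^2/l^2)$. Hence

$$\|u_{i+1}-P_iu_i\|\lesssim(s/l)^2\|u_i\|+2^{-i}\|u_i\|^2.$$

Since $L(s/l)^2\lesssim1/l\to0$, induction gives $\|u_i\|\le2\|u_0\|$ for small $t$ and large $k$. It follows that $u_L=H^ju_0+O(t/l+t^2)$.

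*Step 3: the contradiction.* We have $\eta\cdot q_L\le|\eta|2^{-k}$ and $|\eta\cdot b_0|\lesssim2^{-k}$. Also $q_L=b_0+2^{-L}u_L+O(4^{-L})$. Thus

$$\eta\cdot u_L\le O(2^{L-k}+2^{-L})\to0.$$

Since $H^j\to e^{\tau\mathcal A}$ and $u_0\to tx^*$, we obtain $-t\,\eta\cdot x^*\le O(t^2)$. For small $t$, this contradicts $\eta\cdot x^*<0$. □

**Theorem 4.2** *Let $M=\mathbb{CH}^2$. If* (2) *holds with $\beta>1/4$, then $f$ has the KL property at $p$.*

**Proof** We may assume $\beta<1/2$. Let $r=AK^{-1/2}$ with a large constant $A$. By Lemmas 3.3 and 4.3, the indices $k\in I_K$ with $e_k>r$ satisfy $e_k\lesssim D_k-D_{k+1}$. Their total contribution over all dyadic $K$ is finite.

By (2) and Lemma 4.3, $S_K$ is covered by $O(K^{1/2-\beta})$ balls of radius $r$. For the remaining indices of $I_K$, Lemma 4.2 gives $\sum e_k^{3/2}\lesssim K^{-\beta-1/4}$. Hölder's inequality then yields $\sum e_k\lesssim K^{(1-4\beta)/6}$, which is summable over dyadic $K$. □

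## 5 Counterexamples

In Euclidean space, a convex function gives a feasibility problem through its epigraph and a supporting hyperplane. We replace the hyperplane by a totally geodesic submanifold $N$. The difficulty is that an epigraph over $N$ need not be convex.

For small $r>0$ we use the increasing functions

$$\omega_\beta(r)=\frac{|\log r|^{-\beta}}{\log|\log r|},\qquad\Psi(r)=\int_0^r\frac{dt}{\log|\log t|}.$$

Note that $\Psi'(0^+)=0$ and $\Psi''(r)=\omega_{1/2}(r)^2/r$.

### 5.1 A Convex Function without the KL Property

As in [4], we obtain such a function by cutting many small caps from its sublevel sets. Write $x=(y,z)\in\mathbb R^\kappa\times\mathbb R^{n-\kappa}$, where $2\le\kappa<n$.

**Lemma 5.1** *Let $\beta=\frac{\kappa-1}{\kappa+1}$, or let $\kappa=2$ and $\beta=\frac14$. There is a $1$-Lipschitz function $g\ge0$ on $\{|x|\le1/4\}$, vanishing only at $0$, with the following properties:*

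(i) *$g$ is convex along every $C^2$ curve with $|x''|\le|x'|^2$;*

(ii) *Near $0$, $|x|\lesssim\omega_\beta(g(x))$. If $\beta=\frac14$, then also $|y_2|\lesssim\omega_{1/2}(g(x))$;*

(iii) *Let $x$ be coordinates on $M$ centered at $p$ with $\Gamma_0=0$, and let $N$ be a closed convex set equal to $\{z=0\}$ near $p$. Then $\operatorname{dist}(\cdot,N)+g^\nu$ fails the KL property at $p$ for $\nu=1,2$.*

**Proof** For all $j$ beyond a large initial value, put

$$a_j=\frac{8^{-j}}j,\qquad b_j=\begin{cases}a_j,&\beta\ne1/4,\\8^{-j}a_j,&\beta=1/4,\end{cases}\qquad\varepsilon_j=8^{-2j/(\kappa-1)}b_j.$$

Stage $j$ consists of the following points of $\{z=0\}$:

$$y=\Big(s-\frac{|v|^2}{b_j},\,v\Big),\qquad s\in\varepsilon_j\mathbb Z\cap[a_j,2a_j],\quad v\in\sqrt{\varepsilon_jb_j}\,\mathbb Z^{\kappa-1},\quad|v|\le b_j.$$

Their number $n_j$ satisfies $n_j\asymp8^ja_j/\varepsilon_j=8^{j/\beta}$, so $n_j\varepsilon_j\asymp1/j$. List all the points as $x_1,x_2,\dots$, stage by stage, with $s$ non-increasing within each stage. If $x_k$ has parameters $(s,v)$ in stage $j=j(k)$, put

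$$\xi_k=\tfrac13(1,2v/b_j,0),\qquad\phi_k(x)=\frac{\varepsilon_j}6+\xi_k\cdot(x-x_k)+|x-x_k|^2.$$

We claim that $\phi_k(x_l)\le0$ for $l>k$. If $x_l$ has parameters $(\tilde s,\tilde v)$ in the same stage, then

$$-3\xi_k\cdot(x_l-x_k)=\Delta:=s-\tilde s+|v-\tilde v|^2/b_j\ge\varepsilon_j,\qquad|x_l-x_k|^2\lesssim a_j\Delta.$$

If $x_l$ belongs to a later stage, then $3\xi_k\cdot(x_l-x_k)\le4a_{j+1}-a_j\le-a_j/2$ and $|x_l-x_k|^2\lesssim a_j^2$. Since $a_j\to0$ and $\varepsilon_j/a_j\to0$, the claim follows in both cases.

With $j=j(k)$, define

$$g_k(x)=\max\{0,\ \phi_k(x),\ |x|^2-5a_j^2,\ |y_2|+|x|^2-b_j-5a_j^2\},\qquad g=\sup_{k\ge1}2^{-k}g_k.$$

Then $g_k(x_l)=0$ for $l>k$, and so $g_k(0)=0$. Each $g_k$ is a maximum of $0$ and functions with Euclidean Hessian $2I$ and gradient of norm at most $2$. This proves (i) and the Lipschitz bound.

If $g(x)\le4^{-k}$, then $|x|^2\le5a_j^2+2^{-k}$ and $|y_2|\le b_j+5a_j^2+2^{-k}$. Since $k\lesssim8^{j/\beta}$, we have $a_j\lesssim k^{-\beta}/\log k$. For $\beta=1/4$ we also have $a_j^2\le b_j\lesssim k^{-1/2}/\log k$. This proves (ii) and shows that $g$ vanishes only at $0$.

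For (iii), let $u=\operatorname{dist}(\cdot,N)+g^\nu$, which is convex near $p$ by (i). Choose $q_k$ on the segment $[0,x_k]$ with $g(q_k)=2^{-k}\varepsilon_{j(k)}/6$. The functions $g_l$ with $l<k$ vanish at $q_k$, so $g$ is $2^{1-k}$-Lipschitz near $q_k$. For large $k$ we have $q_k\in N$, so subgradients of $g^\nu$ at $q_k$ are subgradients of $u$. Hence

$$\|\partial^0u(q_k)\|\lesssim u(q_k)/\varepsilon_{j(k)}.$$

Define $i(k)$ by $2^{-i(k)}\le u(q_k)<2^{1-i(k)}$. These indices are distinct, because $u(q_{k+1})\le u(q_k)/2$. For any ball $\mathbb B$ and large $k$, Lemma 2.1(i) gives $e_{i(k)}\gtrsim\varepsilon_{j(k)}$. Since $\sum n_j\varepsilon_j=\infty$, the KL property fails. □

### 5.2 Construction of the Convex Sets

**Theorem 5.1** *Suppose that $p$ lies on a totally geodesic submanifold of dimension $\kappa$, where $3\le\kappa<n$ or $\kappa=2=n-1$. Then there are two compact convex sets for which* (2) *holds with $\beta=\frac{\kappa-1}{\kappa+1}$ and $f$ fails the KL property at $p$.*

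**Proof** Take normal coordinates in which the submanifold is $\{z=0\}$ near $0$. Let $\mathbb B$ be a small closed ball centered at $0$, let $N=\mathbb B\cap\{z=0\}$, which is convex, and let $g$ be given by Lemma 5.1. We construct a compact convex set $K$ such that, for $\nu=1$ or $\nu=2$,

$$\max\{\operatorname{dist}(x,N),\operatorname{dist}(x,K)\}\asymp|z|+g(x)^\nu\quad\text{near }0. \tag{6}$$

By Lemmas 2.1(iii) and 5.1, the sets $N$ and $K$ then have the required properties. Primes will denote derivatives along unit-speed geodesics. On a small ball, $|x'|\asymp1$ and $(|x|^2)''\ge1$.

*Case $\kappa=n-1$.* Let $\sigma$ be the signed distance to $\{z=0\}$ near $0$. Its Hessian vanishes on $N$, so $|\sigma''|\le A|\sigma|$ for some $A>0$. A geodesic in $\mathbb B$ that meets $N$ twice, or tangentially, lies in $N$. Thus $\mathbb B\cap[\sigma>0]$ is convex. On it, put $s=\sqrt\sigma$ and $\theta=1-A|x|^2\in[\frac12,1]$. Then $s''\le As/2-s'^2/s$, and for small $\mathbb B$,

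$$(\theta s)''\le-\frac A2s-\frac{s'^2}{2s}+4A|x||x'||s'|\le0.$$

By continuity $\theta\sqrt\sigma$ is concave on $\mathbb B\cap[\sigma\ge0]$, so $K=\{x\in\mathbb B:\sigma\ge0,\ g\le\theta\sqrt\sigma\}$ is convex.

On $K$ we have $g^2\le\sigma$, so $g^2\lesssim|\sigma|+\operatorname{dist}(\cdot,K)$. Conversely, $4g^2$ is $\frac12$-Lipschitz near $0$. Moving a distance $2(|\sigma|+4g^2)$ along $\operatorname{grad}\sigma$ therefore leads into $\mathbb B\cap[\sigma\ge4g^2]\subset K$. This proves (6) with $\nu=2$.

*Case $\kappa\ge3$.* Put $\zeta=(z,g(x))$ and $R=|\zeta|$, and let $z_*$ be the last coordinate of $z$. For constants $\Lambda_1,\Lambda_2$ to be chosen, define

$$h=-z_*+\big(\tfrac14+\Lambda_1|x|^2\big)R+\Lambda_2\Psi(R).$$

We show that $h$ is convex near $0$. By continuity, it suffices to consider geodesics that avoid $0$. Along them, $g$ is convex, and $h$ is a smooth function of the parameter and of $g$, non-decreasing in $g$. The singular part of $h''$ is therefore nonnegative, and it is enough to prove $h''\ge0$ almost everywhere.

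Since $\beta\ge1/2$ and $g\le R$, Lemma 5.1(ii) gives $|x|\lesssim\omega:=\omega_{1/2}(R)$. Let $T$ be the norm of the component of $\zeta'$ orthogonal to $\zeta$. Then

$$|\zeta'|\le T+|R'|,\qquad R''=\frac{T^2+\zeta\cdot\zeta''}{R}. \tag{7}$$

Put $X_1=\sqrt R$, $X_2=T/\sqrt R$ and $X_3=\omega|R'|/\sqrt R$. Because $N$ is totally geodesic and $\Gamma_0=0$,

$$|z''|\lesssim|z|+|x||z'|\lesssim X_1(X_1+X_2+X_3).$$

Also $R''\ge X_2^2-|z''|$, since $gg''\ge0$. With $c=\frac14+\Lambda_1|x|^2+\Lambda_2\Psi'(R)$, we have

$$h''=-z_*''+cR''+\Lambda_1R\,(|x|^2)''+4\Lambda_1(x\cdot x')R'+\Lambda_2X_3^2.$$

Wherever $c\le1/2$, it follows that

$$h''\ge\Lambda_1X_1^2+\tfrac14X_2^2+\Lambda_2X_3^2-AX_1\big(X_1+X_2+(1+\Lambda_1)X_3\big),$$

with $A$ independent of $\Lambda_1,\Lambda_2$. Choose $\Lambda_1$ and then $\Lambda_2$ so large that this quadratic form is positive definite. Then shrink $\mathbb B$ so that $c\le1/2$ on it.

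The set $K=\mathbb B\cap[h\le0]$ is convex, and

$$\mathbb B\cap[R\le2z_*]\subset K\subset[R\le4z_*]. \tag{8}$$

The second inclusion gives $g\lesssim|z|+\operatorname{dist}(\cdot,K)$. Increasing $z_*$ by $t$ increases $R$ by at most $\sqrt2\,t$. So the choice $t=6R$ leads into $[R\le2z_*]$, and the first inclusion gives $\operatorname{dist}(\cdot,K)\lesssim R$ near $0$. This proves (6) with $\nu=1$. □

In $\mathbb{CH}^2$, the sublevel sets must be long and narrow because of Lemma 4.3. We place them along a geodesic in a totally real plane. The two normal directions have different curvatures along this geodesic, and the difference supplies the missing convexity.

**Theorem 5.2** *In $\mathbb{CH}^2$ there are two compact convex sets for which* (2) *holds with $\beta=1/4$ and $f$ fails the KL property at $p$.*

**Proof** Use the unit ball model, with $p=0$ and $x=y+iz\in\mathbb C^2$. The real plane $\{z=0\}$ is totally geodesic, and the geodesic equation is $x''=-2(\sum\bar x_jx_j')x'/(1-|x|^2)$. If we parametrize geodesics by Euclidean arc length, as we do throughout this proof, it becomes

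$$y''=-\mu z',\qquad z''=\mu y',\qquad\mu=\frac{2(z\cdot y'-y\cdot z')}{1-|x|^2}. \tag{9}$$

Take $g$ from Lemma 5.1 with $\kappa=2$ and $\beta=1/4$. Near $0$ it is convex in this parametrization too. Put

$$a=(1+\tfrac12y_1^2)z_1,\qquad b=z_2+y_1y_2z_1,\qquad\zeta=(a,b,g),\qquad R=|\zeta|.$$

The function $\Theta(r)=r\,\omega_{1/2}(r)$ is increasing and convex for small $r$, with $\Theta'\lesssim\omega_{1/2}$. Define

$$h=-b+\big(\tfrac14+\Lambda_1y_2^2\big)R+|x|^2\Theta(R)+\Lambda_2\Psi(R).$$

We show that $h$ is convex along the curves (9) near $0$. As before, it suffices to prove $h''\ge0$ almost everywhere on curves avoiding $0$.

Write $\lambda=\omega_{1/4}(R)$ and $\omega=\omega_{1/2}(R)$. Then

$$|x|\lesssim\lambda,\qquad|y_2|\lesssim\omega,\qquad|z|\lesssim R,\qquad\lambda^2=o(\omega).$$

Here and below, $o(\cdot)$ is uniform as $x\to0$. With $T$ as in (7), let $X\in\mathbb R^5$ have components

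$$X_1=\frac{|ay_1'|}{\sqrt R},\quad X_2=\sqrt R\,|y_2'|,\quad X_3=\frac T{\sqrt R},\quad X_4=\frac{\omega|R'|}{\sqrt R},\quad X_5=\sqrt{\omega R}.$$

Differentiating $a$ and $b$ gives

$$|z'|\lesssim|R'|+T+\lambda R,\qquad|z_1'|\lesssim\frac{|a|}R|R'|+T+\lambda R. \tag{10}$$

In particular, $\omega|z'|/\sqrt R\lesssim X_4+o(|X|)$. Since $\lambda\sqrt R=o(X_5)$, every term of size $O(\lambda^2R+\lambda^3|z'|)$ is $o(|X|^2)$. Differentiating again, and using (9) and $|\mu|\lesssim R+\lambda|z'|$, we find

$$\begin{aligned}a''&=3z_1y_1'^2+2y_1'(z_2y_2'-y_2z_2')+o(|X|^2),\\ b''&=4z_1y_1'y_2'+2y_2'(z_2y_2'-y_2z_2')+2y_2y_1'z_1'+o(|X|^2).\end{aligned}$$

The definitions of $a$ and $b$ were chosen to cancel the terms containing $y_1z_1'$. By (10), and because $\omega T=\sqrt\omega\,X_3X_5$, there is a constant $A$ with

$$\begin{aligned}aa''/R&\ge2X_1^2-AX_1(X_2+X_4)-o(|X|^2),\\ |b''|&\le A(X_1+X_2)(X_2+X_4)+o(|X|^2).\end{aligned}$$

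Moreover, $R''\ge X_3^2+aa''/R-|b''|$ by (7).

Let $c=\frac14+\Lambda_1y_2^2+|x|^2\Theta'(R)+\Lambda_2\Psi'(R)$, which lies in $[\frac14,\frac12]$ near $0$. Dropping the nonnegative term $|x|^2\Theta''(R)R'^2$, we have

$$\begin{aligned}h''\ge{}&-b''+cR''+2\Lambda_1X_2^2+2\Lambda_1Ry_2y_2''+4\Lambda_1y_2y_2'R'\\&+(|x|^2)''X_5^2+4(x\cdot x')\Theta'(R)R'+\Lambda_2X_4^2.\end{aligned}$$

Here $(|x|^2)''\ge1$ and $|y_2y_2'R'|\lesssim X_2X_4$, while $Ry_2y_2''$ and $(x\cdot x')\Theta'(R)R'$ are $o(|X|^2)$. Therefore

$$\begin{aligned}h''\ge{}&\tfrac12X_1^2+2\Lambda_1X_2^2+\tfrac14X_3^2+\Lambda_2X_4^2+X_5^2\\&-A_1(X_1+X_2)(X_2+X_4)-A_1\Lambda_1X_2X_4-o(|X|^2),\end{aligned}$$

with $A_1$ independent of $\Lambda_1,\Lambda_2$. Choose $\Lambda_1$ and then $\Lambda_2$ so that the quadratic form is positive definite. Then $h''\ge0$ on a small ball $\mathbb B$.

Convexity of a set does not depend on how geodesics are parametrized, so $K=\mathbb B\cap[h\le0]$ is convex. It satisfies (8) with $b$ in place of $z_*$. Increasing $z_2$ by $t$ fixes $a$ and increases $b$ by $t$, and $|(a,b)|\asymp|z|$. The argument following (8) thus gives (6) with $N=\mathbb B\cap\{z=0\}$ and $\nu=1$. Lemmas 2.1(iii) and 5.1 finish the proof. □

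## 6 Application to Three-Manifolds and Symmetric Spaces

Theorems 3.1 and 5.1 immediately give a geometric characterization in dimension three.

**Corollary 6.1** *Let $M$ be an analytic Hadamard manifold of dimension three. The following assertions are equivalent:*

(i) *The function* (1) *is KL for every finite family of closed convex sets with a common point;*

(ii) *It is KL for every pair of compact convex sets with a common point;*

(iii) *$M$ contains no totally geodesic surface.*

On a symmetric space, $\kappa$ is constant and the remaining theorems cover every case.

**Corollary 6.2** *Let $M$ be a symmetric Hadamard manifold of dimension $n\ge3$. Put $\beta(M)=1/4$ if $M$ is homothetic to $\mathbb{CH}^2$, and $\beta(M)=\frac{\kappa-1}{\kappa+1}$ otherwise. Then* (2) *implies the KL property at $p$ for every finite family of closed convex sets if and only if $\beta>\beta(M)$.*

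**Proof** Sufficiency follows from Theorems 4.1 and 4.2. For necessity, it is enough to check that Theorem 5.1 applies unless $M$ is homothetic to $\mathbb{CH}^2$, where Theorem 5.2 applies. We use the structure theory in [9].

If $n=3$, then up to scaling $M$ is $\mathbb R^3$, $\mathbb R\times\mathbb H^2$ or $\mathbb H^3$, and $\kappa=2=n-1$. Let $n\ge4$. Euclidean and real hyperbolic spaces have $\kappa=n-1\ge3$. A non-flat space of rank at least two contains a totally geodesic $\mathbb R\times\mathbb H^2$, associated with any restricted root. Each remaining space of rank one, other than $\mathbb{CH}^2$, properly contains a totally geodesic $\mathbb{CH}^2$. So $\kappa\ge3$ in these cases too. □

**Example 6.1** The number $n-\kappa$ is the index of $M$, which is known for all irreducible symmetric spaces; see Berndt and Olmos [3]. We obtain the following values.

| $M$ | $\kappa$ | $\beta(M)$ |
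|---|---|---|
| $\mathbb R^n$, $\mathbb H^n$, or a cone of positive definite matrices of dimension $n$ ($n\ge3$) | $n-1$ | $(n-2)/n$ |
| Real positive definite $r\times r$ matrices of determinant one ($r\ge3$) | $r(r-1)/2$ | $(r^2-r-2)/(r^2-r+2)$ |
| $\mathbb{CH}^r$ ($r\ge3$) | $2r-2$ | $(2r-3)/(2r-1)$ |
| $\mathbb{CH}^2$ | $2$ | $1/4$ |

The matrix spaces carry the affine-invariant metric.

## 7 Conclusion

We have shown that the regularity needed for a convex feasibility problem to have the KL property depends on the totally geodesic submanifolds of the ambient space. None is needed where $\kappa(p)=1$. For unique solutions, we have found the critical logarithmic exponent on all symmetric Hadamard manifolds of dimension at least three, and at points of analytic manifolds where $\kappa(p)\ge3$ or $\kappa(p)=2=n-1$.

Two cases remain open in the analytic setting. The first is that of points with $\kappa(p)=2$ in non-symmetric manifolds of dimension at least four, where the example of $\mathbb{CH}^2$ indicates that the normal curvature matters. The second is the critical exponent for problems with more than one solution when $\kappa(p)\ge2$.
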